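# Copula density estimation from ranks: Gaussian equivalence and the cost of unknown marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference on a copula with unknown marginals is usually based on ranks. We identify a Gaussian experiment that describes the ranks when the copula density ranges over an $s$-Hölder ball on $[0,1]^d$, $d\ge2$, and is bounded away from zero. For $s>d/2$ the ranks are globally asymptotically equivalent, in Le Cam's sense, to a white noise model with an explicit additional Gaussian noise of trace class. The equivalence is uniform in the number of additional observations on the marginals, and it fails for $s\le d/2$. For $s>d/2$ we deduce the exact limit of the Le Cam distance between the ranks of a sample and a sample with known marginals. It lies strictly between zero and one. For every $s>0$ we show that additional marginal observations, used through ranks, are asymptotically as good as known marginals if and only if their number in each component is of larger order than $n^{\max(1,1/s)}$.

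AMS Classification: 62B15, 62G07, 62H05

Keywords and Phrases: asymptotic equivalence, copula density, Le Cam distance, marginal distributions, ranks, test for independence

## 1 Introduction

A copula density $\gamma$ is the density of a sample that is not observed, and in practice normalized ranks take the place of that sample. For the copula distribution function the effect of this substitution is well understood; see Fermanian, Radulović and Wegkamp (2004). For the density it has been studied one procedure at a time, for instance by Genest, Masiello and Tribouley (2009) and Autin, Le Pennec and Tribouley (2010).

Our starting point is Kiwitt and Neumeyer (2008). They estimate the cosine coefficients of $\gamma$ from ranks and show that, under independence, the estimates behave like independent normal variables. This lets them import the regression test of Eubank and Hart (1992). Following Hall and Neumeyer (2006), they also consider additional unpaired observations on the marginals. Two general questions lie behind their work. Can ranks be replaced by a Gaussian model for all decision problems, also away from independence? And how much is information on the marginals worth?

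We answer both for $s$-Hölder copula densities on $[0,1]^d$ that are bounded away from zero. For $s>d/2$, the ranks of $n$ observations are asymptotically equivalent to
$$
dY(x)=\Big(2\sqrt{n\gamma(x)}+\zeta(x)\Big)\,dx+dW(x),\qquad 
\zeta=\Pi_\gamma\Big(\gamma^{-1/2}\sum_{j=1}^d\beta_j(x_j)\,\partial_j\gamma\Big). \tag{1.1}
$$
Here $W$ is a Brownian sheet and $\Pi_\gamma$ is an explicit projection. The process $(\beta_1,\dots,\beta_d)$ is independent of $W$ and distributed as the joint limit of the marginal empirical processes. Additional marginal data change only the covariance of $\beta$. The equivalence fails for $s\le d/2$.

The term $\zeta$ is the whole effect of not knowing the marginals. For $s>d/2$ it yields the exact limiting distance between known and unknown marginals. It also shows that whatever can be achieved with probability tending to one under known marginals can be achieved from ranks. For all $s>0$ we determine how many additional observations make the marginals effectively known.

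Asymptotic equivalence with white noise was proved for univariate density estimation by Nussbaum (1996), and refined by Brown, Carter, Low and Zhang (2004) and Ray and Schmidt-Hieber (2018). Reiß (2008) treats multivariate regression. These results concern independent observations. For ranks, the closest results known to us are local and parametric. Bickel and Ritov (1997) and Hoff, Niu and Wellner (2014) prove local asymptotic normality of the rank likelihood in transformation models and Gaussian copula models, respectively [see also Segers, van den Akker and Werker (2014)]. Segers (2015) and Berrett (2024) study $\sqrt n$-consistent estimation with additional marginal data. We know of no earlier equivalence theorem for ranks over a nonparametric class.

Our proof does not expand the rank likelihood. It uses the model with additional marginal data as a tool, even when no such data exist. We show that a small additional sample hardly changes the experiment. Finitely many of its quantiles then turn the ranks into a conditionally independent sample, with an error that is bounded uniformly in $n$.

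Section 2 defines the experiments and section 3 states their equivalence. Section 4 treats the cost of unknown marginals, and section 5 gives consequences for testing and estimation. The proofs are collected in the appendix.

## 2 The rank experiment and its Gaussian counterpart

Let $X_1,\dots,X_n$ be iid in $\mathbb R^d$, $d\ge2$, with continuous marginal distribution functions $F_j$. Let $\gamma$ be the density of $U_i=(F_j(X_{ij}))_{j\le d}$. For each $j$ let there be $m_j$ further observations from $F_j$, independent of each other and of all other data.

In the experiment $\mathcal R_{n,m}$, $m=(m_1,\dots,m_d)$, we observe for each $j$ the ranks of $X_{1j},\dots,X_{nj}$ among all $n+m_j$ observations of component $j$. We allow $m_j=\infty$, which means that $U_{1j},\dots,U_{nj}$ are observed. Thus $\mathcal R_{n,0}$ is the ordinary rank experiment, and $\mathcal R_{n,\infty}$ is the experiment with known marginals.

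For $s>0$ put $\underline s=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the sum of the supremum norms of all derivatives of order at most $\underline s$ and of the $(s-\underline s)$-Hölder constants of those of order $\underline s$. For fixed $L>0$ and $0<\kappa<1$ the parameter set is
$$
\Gamma^s=\big\{\gamma\text{ copula density on }[0,1]^d:\ \|\gamma-1\|_{C^s}\le L,\ \gamma\ge\kappa\big\}.
$$
For $s>1$ it is compact in $C^1$. Constants $C$ may depend on $d,s,L,\kappa$.

The deficiency of an experiment $(P_\gamma)$ with respect to $(Q_\gamma)$ is $\inf_{\mathsf K}\sup_\gamma \mathrm{TV}(\mathsf KP_\gamma,Q_\gamma)$, where $\mathsf K$ runs over Markov kernels and total variation takes values in $[0,1]$. The Le Cam distance $\Delta$ is the larger of the two deficiencies. It bounds the difference of attainable risks for every loss with values in $[0,1]$; see Le Cam and Yang (2000).

Let $H$ be the Hilbert space of tuples $h=(h_1,\dots,h_d)$ of mean zero functions in $L^2[0,1]$. For $\gamma\in\Gamma^s\cap C^1$ define operators from $H$ to $L^2([0,1]^d)$ by
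$$
A_\gamma h=\sqrt\gamma\,\sum_j h_j(x_j),\qquad D_\gamma h=\gamma^{-1/2}\sum_j\partial_j\gamma(x)\int_0^{x_j}h_j .
$$
The operator $D_\gamma$ is Hilbert–Schmidt, with
$$
\|D_\gamma\|_{HS}^2=\sum_j\int x_j(1-x_j)\,\frac{(\partial_j\gamma)^2}{\gamma}\,dx .
$$
The operator $\Sigma_\gamma=A_\gamma^*A_\gamma$ satisfies $\kappa I\le\Sigma_\gamma\le(1+L)I$. Let $\mathcal T_\gamma$ be the space of all $g\in L^2([0,1]^d)$ for which the univariate marginals of $g\sqrt\gamma$ vanish. The orthogonal projection onto $\mathcal T_\gamma$ is
$$
\Pi_\gamma=I-\sqrt\gamma\otimes\sqrt\gamma-A_\gamma\Sigma_\gamma^{-1}A_\gamma^* .
$$

For $\lambda\in[0,\infty]^d$ let $\Lambda$ and $\Omega$ multiply the $j$th component of $h$ by $\lambda_j$ and $(1+\lambda_j)^{-1/2}$, respectively. Put
$$
V_{\gamma,\lambda}=(\Sigma_\gamma^{-1}+\Lambda)^{-1}=\Omega\big(\Omega\Sigma_\gamma^{-1}\Omega+I-\Omega^2\big)^{-1}\Omega,
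\qquad S_{\gamma,\lambda}=\Pi_\gamma D_\gamma V_{\gamma,\lambda}^{1/2}. \tag{2.1}
$$
The second expression for $V_{\gamma,\lambda}$ serves as the definition if some $\lambda_j$ is infinite. It also shows that $(\gamma,\lambda)\mapsto S_{\gamma,\lambda}$ is continuous in Hilbert–Schmidt norm, with the $C^1$ topology for $\gamma$. Note that $V_{\gamma,\lambda}\le\Sigma_\gamma$.

Let $\dot W$ and $\xi$ be independent white noises on $L^2([0,1]^d)$ and $H$. For a family $S=(S_\gamma)$ of Hilbert–Schmidt operators, let $\mathcal G_n(S)$ be the experiment of observing
$$
Y=2\sqrt{n\gamma}+S_\gamma\xi+\dot W .
$$
We write $\mathcal G_{n,\lambda}$ for the choice (2.1), and $\mathcal W_n=\mathcal G_n(0)=\mathcal G_{n,\infty}$ for the plain white noise model.

The experiment $\mathcal G_{n,\lambda}$ is (1.1) with $\beta_j(u)=\int_0^u(V_{\gamma,\lambda}^{1/2}\xi)_j$. For $\lambda=0$ we have
$$
\mathrm{Cov}(\beta_i(u),\beta_j(v))=P(U_{1i}\le u,\,U_{1j}\le v)-uv .
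$$
For general $\lambda=\lim m/n$, the process $\beta$ is the limiting error of the best linear combination of the empirical marginals of the complete and the additional data.

## 3 Asymptotic equivalence

The first lemma bounds the value of additional marginal observations. It holds for every sample size and every smoothness.

**Lemma 3.1** *Let $s>0$ and $t=\min(s,1)$. For all $n$ and all $m,m'\in(\mathbb N_0\cup\{\infty\})^d$,*
$$
\Delta(\mathcal R_{n,m},\mathcal R_{n,m'})\le C\sqrt n\,\sum_{j=1}^d\Big|\frac1{n+m_j}-\frac1{n+m_j'}\Big|^{t/2}.
$$

Now suppose that $m_j+1=k\alpha_j$ with positive integers $k$ and $\alpha_j$. For $0<b<k$ let $\tau_{j,b}$ be the $(b\alpha_j)$th smallest additional observation of component $j$, on the uniform scale. Put $\tau_{j,0}=0$ and $\tau_{j,k}=1$. Let $G_j$ interpolate linearly between the values $G_j(b/k)=\tau_{j,b}$.

In the experiment $\mathcal M_{n,m,k}$ we observe only the vectors $(G_j^{-1}(U_{ij}))_{j\le d}$, $i\le n$. Given the unobserved $G=(G_1,\dots,G_d)$, they are iid with density
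$$
\gamma_G(x)=\gamma\big(G_1(x_1),\dots,G_d(x_d)\big)\prod_jG_j'(x_j).
$$

**Lemma 3.2** *Let $s\ge1$. For all $n$, and all $m$ and $k$ as above, $\Delta(\mathcal R_{n,m},\mathcal M_{n,m,k})\le Ck^{-1/2}$.*

We also need an auxiliary multivariate version of Nussbaum's (1996) theorem. We include a proof because we know of no reference that covers it.

**Lemma 3.3** *Let $s>d/2$, and fix $k\in\mathbb N$ and $L',\kappa'>0$. Let $\mathcal F$ consist of the densities $f\ge\kappa'$ on $[0,1]^d$ whose $C^s$ norm is at most $L'$ on each cube of the grid with mesh $1/k$. Over $\mathcal F$, an iid sample of size $n$ from $f$ is asymptotically equivalent to the observation $2\sqrt{nf}+\dot W$.*

The next theorem is our main result.

**Theorem 3.4** *Let $d\ge2$ and $s>d/2$. With parameter set $\Gamma^s$,*
$$
\lim_{n\to\infty}\ \sup_{m\in(\mathbb N_0\cup\{\infty\})^d}\Delta\big(\mathcal R_{n,m},\,\mathcal G_{n,m/n}\big)=0 .
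$$

The smoothness condition cannot be weakened. To make sure that the Gaussian experiment is defined, we state this for the smooth members of $\Gamma^s$.

**Theorem 3.5** *Let $d\ge2$ and $0<s\le d/2$. With parameter set $\Gamma^s\cap C^\infty$,*
$$
\liminf_{n\to\infty}\ \inf_{m,\lambda}\ \Delta(\mathcal R_{n,m},\mathcal G_{n,\lambda})>0 .
$$

**Remark 3.6** *Let $K=S_{\gamma,\lambda}S_{\gamma,\lambda}^*$ be the covariance of $\zeta$. For $g\in\mathcal T_\gamma$, identity (A.4) below and minimization of a quadratic form give*
$$
\langle g,(I+K)^{-1}g\rangle=\inf_{h\in H}\big\{\|g-(A_\gamma+D_\gamma)h\|^2+\langle h,\Lambda h\rangle\big\}.
$$
*For $\lambda=0$ the right side is the familiar efficient information under unknown marginals [Bickel, Klaassen, Ritov and Wellner (1993); Chen, Fan and Tsyrennikov (2006)]. The local geometry of (1.1) is therefore classical. Theorem 3.4 shows that it governs the ranks over the whole nonparametric class.*

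## 4 The cost of unknown marginals

Let $\sigma_1,\sigma_2,\dots$ be the eigenvalues of the trace class operator $S_{\gamma,\lambda}S_{\gamma,\lambda}^*$, and let $Z_1,Z_2,\dots$ be iid standard normal. The total variation distance between the laws of $\zeta+\dot W$ and $\dot W$ is
$$
\vartheta(\gamma,\lambda)=\frac12\,E\,\Big|\prod_{i}(1+\sigma_i)^{-1/2}\exp\Big(\frac{\sigma_iZ_i^2}{2(1+\sigma_i)}\Big)-1\Big| .
$$

**Theorem 4.1** *Let $s>d/2$ and $m/n\to\lambda\in[0,\infty]^d$. Then*
$$
\lim_{n\to\infty}\Delta(\mathcal R_{n,m},\mathcal R_{n,\infty})=\max_{\gamma\in\Gamma^s}\vartheta(\gamma,\lambda)<1 .
$$
*Moreover, $\vartheta(\gamma,\lambda)=0$ if and only if $\partial_j\gamma\equiv0$ for every $j$ with $\lambda_j<\infty$. In particular, the limit is positive unless all $\lambda_j$ are infinite.*

For ordinary ranks, independence is thus the only copula in $\Gamma^s$ at which the cost $\vartheta$ vanishes. The next theorem covers every smoothness, including the range in which Theorem 3.4 fails.

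**Theorem 4.2** *Let $d\ge2$, $s>0$ and $m=m(n)$. With parameter set $\Gamma^s$,*
$$
\Delta(\mathcal R_{n,m},\mathcal R_{n,\infty})\to0\quad\Longleftrightarrow\quad \frac{\min_jm_j}{n^{\max(1,1/s)}}\to\infty .
$$
*If $s<1$ and $\min_jm_j=o(n^{1/s})$, then the distance tends to one.*

In the bivariate case without additional data, the limiting distance is therefore one for $s<1$ and lies strictly between zero and one for $s>1$.

## 5 Further applications

**Testing for independence.** Let $\varphi_\ell$, $\ell\in\mathbb N_0^d$, be the orthonormal tensor cosine basis, and put $a_\ell=\int\gamma\varphi_\ell$. Let $\mathcal I$ be the set of indices with at least two nonzero entries. Uniform marginals mean that $\gamma=1+\sum_{\ell\in\mathcal I}a_\ell\varphi_\ell$.

**Corollary 5.1** *Let $s>d/2$ and $\eta_n=o(n^{-1/4})$. On $\{\gamma\in\Gamma^s:\|\gamma-1\|_{L^4}\le\eta_n\}$, and uniformly in $m$, the experiment $\mathcal R_{n,m}$ is asymptotically equivalent to*
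$$
y_\ell=a_\ell+n^{-1/2}Z_\ell,\qquad \ell\in\mathcal I,
$$
*with iid standard normal $Z_\ell$.*

This is the model behind the order-selection test of Kiwitt and Neumeyer (2008). On $\Gamma^s$ we have the interpolation inequality $\|\gamma-1\|_\infty\le C\|\gamma-1\|_{L^2}^{2s/(2s+d)}$. The corollary therefore covers all alternatives whose $L^2$ distance from independence is at most a power of $\log n$ times the usual detection rate $n^{-2s/(4s+d)}$.

**Exact constants.** Away from independence $\zeta$ does not vanish, but it is bounded in probability. This has the following consequence.

**Corollary 5.2** *Let $s>d/2$ and let $m=m(n)$ be arbitrary. For each $n$ and $\gamma$ let $B_n(\gamma)$ be a measurable set of decisions. Randomized rules $\delta_n$ with*
$$
\inf_{\gamma\in\Gamma^s}P_\gamma\big(\delta_n\in B_n(\gamma)\big)\to1
$$
*exist in $\mathcal R_{n,m}$ if and only if they exist in $\mathcal W_n$.*

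For example, let $B_n(\gamma)$ be a ball around $\gamma$ in any norm. The radii attainable with probability tending to one are then the same for ranks, known marginals and white noise, including their constants. The same holds for the separation needed by uniformly consistent tests.

**Limitations.** The classes $\Gamma^s$ exclude unbounded densities, such as those of the Gaussian and Clayton families. We obtain no rate in Theorem 3.4, and we do not determine the limit in Theorem 4.1 for $1\le s\le d/2$.

## A Proofs

### A.1 Proof of Lemma 3.1

We take all data on the uniform scale and fix a component $j$. Its observations are iid uniform for every $\gamma$. Put $u=(U_{1j},\dots,U_{nj})$, and let $U^-$ denote all observations of the other components. The next lemma uses the conditional independence familiar from induced order statistics [Bhattacharya (1974)].

**Lemma A.1** *Let $R$ and $O$ be functions of the observations of component $j$, and let $\Psi$ be a function of $U^-$. Suppose that $(R,O,u)$ can be coupled with a vector $u'\in[0,1]^n$ that is conditionally independent of $O$ given $R$. Then the Le Cam distance between observing $(R,O,\Psi)$ and observing $(R,\Psi)$ is at most $C(\sum_iE|u_i-u_i'|^{2t})^{1/2}$.*

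*Proof.* Since the $j$th marginal is uniform, $\gamma(u_i,\cdot)$ is the conditional density of the other components of $U_i$. Given component $j$, the law $Q_u$ of $U^-$ is the product of these densities with a uniform law. Bounding Kullback–Leibler divergence by $\chi^2$ divergence in each factor gives
$$
\mathrm{KL}(Q_u,Q_{u'})\le\kappa^{-1}L^2\sum_i|u_i-u_i'|^{2t}.
$$
Compute $\Psi'$ from a draw of $Q_{u'}$. By the inequalities of Pinsker and Jensen, the laws of $(R,O,\Psi)$ and $(R,O,\Psi')$ differ in total variation by at most $\eta=C(\sum_iE|u_i-u_i'|^{2t})^{1/2}$.

Consider the kernel that draws $O$ from its conditional law given $R$. It does not depend on $\gamma$, and it maps the law of $(R,\Psi')$ to that of $(R,O,\Psi')$. Applied to $(R,\Psi)$, it therefore has error at most $2\eta$. The reverse deficiency is zero. □

By the triangle inequality it suffices to prove Lemma 3.1 when $m$ and $m'$ differ only in component $j$, with $r=m_j'-m_j>0$. Put $M=n+m_j$. Let $R=(R_1,\dots,R_n)$ be the ranks among the first $M$ observations, and let $\Psi$ be what is observed in the other components.

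If $r=\infty$, take $O=u$ and $u_i'=R_i/(M+1)$. Then $E(u_i-u_i')^2\le1/M$. Observing $(R,O,\Psi)$ is equivalent to $\mathcal R_{n,m'}$, because the additional observations can be simulated.

If $r<\infty$, let $O=\{o_1<\dots<o_M\}$ be the positions of the first $M$ observations in the ordered sample of size $M+r$. Observing $(R,O,\Psi)$ is again equivalent to $\mathcal R_{n,m'}$. Indeed, the new ranks are $o_{R_i}$, and conversely we may mark $r$ of the $m_j'$ unoccupied positions at random as new.

The rank vector $R$, the set $O$ and the order statistics $Z_1<\dots<Z_{M+r}$ are independent. Write
$$
Z_l=\frac{e_1+\dots+e_l}{e_1+\dots+e_{M+r+1}}
$$
with iid exponential variables $e_l$. Split these into the group with indices in $O\cup\{M+r+1\}$ and the group of the remaining $r$. Let $Z'_a$ and $Z''_b$ be the normalized partial sums of the two groups, and let $B$ be the share of the second group in the total. Then $R,O,B,Z',Z''$ are independent, $B$ has law $\mathrm{Beta}(r,M+1)$, and
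$$
Z_{o_a}-Z_a'=B\,(Z''_{J_a}-Z_a'),\qquad J_a=o_a-a .
$$
The variable $J_a$ is binomial with $r$ trials and a $\mathrm{Beta}(a,M+1-a)$ success probability. Hence $Z''_{J_a}$ and $Z'_a$ both have mean $a/(M+1)$, and
$$
\mathrm{Var}(Z'_a)\le\frac1{4M},\qquad \mathrm{Var}(Z''_{J_a})\le\frac1{4r}+\mathrm{Var}\Big(\frac{J_a}r\Big)\le\frac1{2r}+\frac1{4M}.
$$
Also $EB^2\le2r^2/(M+r)^2$. With $u_i'=Z'_{R_i}$ we obtain
$$
E(u_i-u_i')^2\le\frac{2r^2}{(M+r)^2}\cdot\frac{M+r}{2Mr}=\frac1M-\frac1{M+r}.
$$
In both cases Lemma A.1 and Jensen's inequality finish the proof. □

### A.2 Proof of Lemma 3.2

We replace the ranks $R$ of component $j$ by $O=(G_j^{-1}(U_{ij}))_{i\le n}$, one component at a time.

The transformed additional observations consist of the points $b/k$ and of $\alpha_j-1$ independent uniform points in each grid interval. They are independent of $G$ and of all other data. Hence $R$ can be simulated from $O$, and observing $(O,\Psi)$ is equivalent to observing $(R,O,\Psi)$.

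Let $Z_1<\dots<Z_M$ be the pooled order statistics, with $Z_0=0$ and $Z_{M+1}=1$. They are independent of $R$. We have $\tau_{j,b}=Z_{l_b}$ for indices $l_b$ determined by $R$. The vector $O$ is a function of $R$ and of the ratios
$$
\frac{Z_l-Z_{l_{b-1}}}{Z_{l_b}-Z_{l_{b-1}}},\qquad l_{b-1}<l<l_b .
$$
Given $R$, these ratios are independent of $G_j$. For each $b$ they are uniform order statistics, so their variances sum to at most $1/4$.

Therefore $u'=E[u\mid R,G_j]$ is conditionally independent of $O$ given $R$, and
$$
\sum_iE(u_i-u_i')^2\le\frac14\sum_{b=1}^kE(\tau_{j,b}-\tau_{j,b-1})^2=\frac{\alpha_j+1}{4(k\alpha_j+1)}\le\frac1{2k}.
$$
Now apply Lemma A.1 with $t=1$. □

### A.3 Proof of Lemma 3.3

We follow Nussbaum's (1996) plan of coupling likelihood processes on small cells and then globalizing. In this subsection constants may also depend on $k,L',\kappa'$.

The coupling is a dyadic scheme in the manner of Komlós, Major and Tusnády (1975), built on the bases of Alpert (1993). As in Bobkov (2013), transport bounds are derived from entropy bounds. We use three published results.

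(a) For a real polynomial $P$ of degree at most $\underline s$ without constant term, $|\int_{[0,1]^d}e^{iP}|\le C\|P\|^{-1/\underline s}$, where $\|\cdot\|$ is any fixed norm on such polynomials [Stein and Wainger (2001), Proposition 2.1].

(b) Consider normalized sums of $l$ iid bounded centred vectors with identity covariance. If their Kullback–Leibler divergence from $N(0,I)$ is finite for some $l$, then it is $O(1/l)$ [Bobkov, Chistyakov and Götze (2013), Theorem 6.1].

(c) The quadratic transport distance satisfies $W_2^2(P,N(0,I))\le2\,\mathrm{KL}(P,N(0,I))$ [Talagrand (1996)].

**Lemma A.2** *Let $s>d/2$. For every $\nu>0$ there is a coupling of a Poisson process $N$ of intensity $\nu$ on $[0,1]^d$ with a white noise such that, for all $h\in C^s$,*
$$
E\Big(\int h\,(dN-\nu\,dx)-\sqrt\nu\int h\,dW\Big)^2\le C\|h\|_{C^s}^2 .
$$

*Proof.* Let $\mathcal V$ be the space of polynomials of degree at most $\underline s$. Let $\mathcal V'$ be the space of functions that are such polynomials on each of the $J=2^d$ dyadic subcubes $Q_1,\dots,Q_J$. Choose orthonormal bases $\phi=(1,\phi_1,\dots,\phi_q)$ of $\mathcal V$ and $\psi$ of $\mathcal V'\ominus\mathcal V$. For a Poisson process of intensity $\mu$ put
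$$
(X,Z)=\mu^{-1/2}\int(\phi,\psi)\,(dN-\mu\,dx)\in\mathbb R^p,\qquad p=J(q+1).
$$

**I.** We claim that there are standard normal vectors $X^*$ and $Z^*$, with $Z^*$ independent of $X$, such that
$$
E|X-X^*|^2+E|Z-Z^*|^2\le C/\mu. \tag{A.1}
$$
For bounded $\mu$ independent vectors will do, so let $\mu$ be large and put $\mu'=\mu/J$.

Let $N_i$ be the number of points in $Q_i$. Let $M_i\in\mathbb R^q$ be the sum of $(\phi_1,\dots,\phi_q)$ over these points, after rescaling $Q_i$ to the unit cube. Then $(X,Z)$ is an orthogonal transform of $\mu'^{-1/2}(N_i-\mu',M_i)_{i\le J}$.

By (a), some power of the characteristic function of a summand of $M_i$ is integrable. Sufficiently long sums thus have bounded densities. By (b), there is $n_0$ such that the differential entropy satisfies
$$
\mathsf h(M_i\mid N_i=l)\ge\frac q2\log(2\pi el)-\frac Cl,\qquad l\ge n_0 .
$$

We make two modifications to obtain a vector with a density. First, when $N_i<n_0$, we replace $M_i$ by an independent standard normal vector. The event $\mathcal B$ that some replacement occurs has probability at most $Ce^{-c\mu}$.

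Second, we view $(N_i,M_i)_i$ as a linear functional on $\mathcal V'$. The functions $1,\phi_1,\dots,\phi_q,1_{Q_1},\dots,1_{Q_{J-1}}$ are linearly independent, and we extend them to a basis of $\mathcal V'$. We add independent uniform variables on $(-\frac12,\frac12)$ to the integer values of the functional at $1,1_{Q_1},\dots,1_{Q_{J-1}}$. Its values at the other basis functions are left unchanged.

Call the resulting standardized vector $(\tilde X,\tilde Z)$. Outside $\mathcal B$, rounding recovers $X$ from $\tilde X$. Since the uniform variables are centred,
$$
E|(\tilde X,\tilde Z)|^2\le p+C/\mu,\qquad E|(\tilde X,\tilde Z)-(X,Z)|^2\le C/\mu .
$$
The perturbed counts determine both the counts and the uniform variables. The latter only translate the $M_i$, and the change of count coordinates has determinant $\pm1$. Writing $\mathsf H$ for discrete entropy, we get
$$
\mathsf h(\tilde X,\tilde Z)=\sum_i\big[\mathsf H(N_i)+\mathsf h(M_i\mid N_i)\big]-\frac p2\log\mu'\ \ge\ \frac p2\log(2\pi e)-\frac C\mu .
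$$
Here we used the standard Poisson expansions
$$
\mathsf H(N_i)=\tfrac12\log(2\pi e\mu')+O(1/\mu),\qquad E[\log N_i;\,N_i\ge n_0]=\log\mu'+O(1/\mu),
$$
and $E[1/N_i;\,N_i\ge n_0]=O(1/\mu)$. It follows that the divergence of $(\tilde X,\tilde Z)$ from $N(0,I)$ is at most $C/\mu$.

By the chain rule, we may apply (c) to $\tilde X$ and to the conditional laws of $\tilde Z$ given $\tilde X$. This gives standard normal $X^*$ and $Z^\circ$ satisfying (A.1), with $Z^\circ$ independent of $\tilde X$. The law of $(X,Z^\circ)$ is within $2P(\mathcal B)$ of the product law in total variation. Maximal coupling conditionally on $X$ therefore yields a standard normal $Z^*$, independent of $X$, with $P(Z^*\ne Z^\circ)\le2P(\mathcal B)$. By the Cauchy–Schwarz inequality, $E|Z^*-Z^\circ|^2\le CP(\mathcal B)^{1/2}$. This proves the claim.

**II.** Now let $N$ have intensity $\nu$. For each dyadic cube $Q$ of side $2^{-l}$ define $(X_Q,Z_Q)$ by rescaling, so that $\mu=\nu2^{-ld}$. Draw $Z_Q^*$ from its conditional law given $(X_Q,Z_Q)$. For the unit cube also draw $X^*$ from its conditional law given $X$. Use independent randomizations throughout.

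The vectors $Z_Q^*$ of one level are independent of each other and of all $X_Q$ of that level. The vector $X^*$ and the $Z^*$ of coarser levels are functions of these $X_Q$ and of other randomizations. Hence all the Gaussian vectors are independent. The rescaled and normalized functions $\psi_Q$ form, together with $\phi$, an orthonormal basis of $L^2$. Define $W$ to have coefficients $X^*$ and $Z_Q^*$ in this basis.

The error in the lemma is then
$$
\sqrt\nu\,\langle h,\phi\rangle\cdot(X-X^*)+\sqrt\nu\sum_Q\langle h,\psi_Q\rangle\cdot(Z_Q-Z_Q^*).
$$
Taylor's formula gives $|\langle h,\psi_Q\rangle|\le C\|h\|_{C^s}2^{-l(s+d/2)}$. The $2^{ld}$ terms of level $l$ are independent and centred. By (A.1), their contribution has second moment at most $C\|h\|_{C^s}^22^{-l(2s-d)}$. Since $2s>d$, Minkowski's inequality completes the proof. □

**Localization.** Fix $\rho$ with $1/4<\rho<s/(2s+d)$ and put $\varepsilon=\varepsilon_n=n^{-\rho}$. From a sample, a Poisson process or a white noise observation of size proportional to $n$, one can estimate $f$ in supremum norm at the rate $(\log n/n)^{s/(2s+d)}$. Projection on piecewise polynomials achieves this, by Bernstein's inequality and a union bound; in white noise one estimates $\sqrt f$ first. Rounding to a finite net gives an estimator with finitely many values in the parameter set and
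$$
\sup_fP_f(\|\hat f-f\|_\infty>\varepsilon)\to0 .
$$

Choosing a kernel according to the value of $\hat f$ gives the following principle, which also holds over $\Gamma^s$.

**(L)** *Suppose that two sequences of experiments are asymptotically equivalent on $\{\|f-f_0\|_\infty\le\varepsilon\}$, uniformly in $f_0$. Then their products with an independent experiment providing such an estimator are globally asymptotically equivalent.*

**Local equivalence.** Let $\mathcal P_n$ be the Poisson experiment with intensity $nf$, and let $\|f-f_0\|_\infty\le\varepsilon$. Refine the grid to cubes $Q$ of side $\delta$ with $n\delta^d\asymp\varepsilon^{-2}$. There are $O(n\varepsilon^2)$ such cubes, and $\delta^s\le C\varepsilon$ because $\rho<s/(2s+d)$.

Let $T_Q:Q\to[0,1]^d$ be the Rosenblatt map, formed from the successive conditional distribution functions of the normalized restriction of $f_0$ to $Q$. It turns the intensity $nf_0$ into a constant intensity $\nu\asymp\varepsilon^{-2}$. After rescaling $Q$ to the unit cube, this map has bounded $C^s$ norm and a triangular Jacobian with diagonal bounded below. As $s>1$, its inverse has bounded $C^s$ norm too.

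The rescaled function $\log(f/f_0)$ has supremum norm $O(\varepsilon)$ and top Hölder constants $O(\delta^s)$. By interpolation and composition, $h=\log(f/f_0)\circ T_Q^{-1}$ satisfies $\|h\|_{C^s}\le C\varepsilon$.

In the new coordinates, the contributions of $Q$ to the two log likelihood ratios under $f_0$ are
$$
\ell=\int h\,dN-\nu\int(e^h-1),\qquad \ell'=\int g\,dW-\tfrac12\|g\|^2,\quad g=2\sqrt\nu\,(e^{h/2}-1).
$$
Couple $N$ and $W$ by Lemma A.2, independently for different cubes. This coupling does not depend on $f$. Taylor expansion gives
$$
E(\ell-\ell')^2\le C(\varepsilon^2+\nu\varepsilon^4+\nu^2\varepsilon^6)\le C\varepsilon^2 .
$$
Since $\nu\|h\|_\infty^2\le C$, each fixed moment of $e^\ell$ and $e^{\ell'}$ is bounded. Splitting according to whether $\max(e^\ell,e^{\ell'})\le\varepsilon^{-a}$, we obtain for every $a>0$
$$
E(e^{\ell/2}-e^{\ell'/2})^2\le C_a\varepsilon^{2-a}.
$$

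Squared Hellinger distance is subadditive over products. The two full likelihood ratios thus define measures on the coupling space at squared Hellinger distance $O(n\varepsilon^{4-a})$. This tends to zero for small $a$. By sufficiency, these two families of measures are equivalent to the local Poisson and Gaussian experiments.

**Global equivalence.** We have the exact equivalences $\mathcal P_n\sim\mathcal P_{n/2}\otimes\mathcal P_{n/2}$ and $\mathcal W_n\sim\mathcal W_{n/2}\otimes\mathcal W_{n/2}$. Applying (L) to one factor after the other gives $\Delta(\mathcal P_n,\mathcal W_n)\to0$.

To pass between a sample of size $n$ and one of Poisson size $n'$, in either direction, delete the surplus points or append the missing ones as draws from $\hat f$. Conditionally on the available data, the Hellinger bound for products applies to the appended points. The total variation error is therefore at most
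$$
o(1)+C\varepsilon\,E|n'-n|^{1/2}\le o(1)+C\varepsilon n^{1/4}\to0 . \qquad\square
$$

### A.4 Proof of Theorem 3.4

For jointly defined random elements $z,z'$ of $L^2$ that are independent of $\dot W$, conditioning gives
$$
\mathrm{TV}\big(\mathcal L(z+\dot W),\mathcal L(z'+\dot W)\big)\le E\min(1,\|z-z'\|). \tag{A.2}
$$
In particular, $\Delta(\mathcal G_n(S),\mathcal G_n(S'))\le\sup_\gamma\|S_\gamma-S'_\gamma\|_{HS}$.

In steps I to III we fix $k$ and $\lambda\in(0,\infty)^d$. We assume that $m/n\to\lambda$ and that $k$ divides every $m_j+1$. Let $P_k$ be the projection of $H$ onto the tuples that are constant on the $k$ grid intervals. It commutes with $\Lambda$. Define
$$
S'_\gamma=(A_\gamma+D_\gamma)\Lambda^{-1/2}P_k,\qquad
S^{(k)}_\gamma=\Pi_\gamma D_\gamma\big(\Lambda+P_k\Sigma_\gamma^{-1}P_k\big)^{-1/2}P_k .
$$

**I. The mixture is asymptotically Gaussian.** The increments of $G_j$ have a symmetric Dirichlet law with parameter $\alpha_j$. They are independent over $j$, and their law is free of $\gamma$. By the central limit theorem,
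$$
h^{(n)}=\big(\sqrt n\,(G_j'-1)\big)_{j\le d}
$$
converges in law to $\Lambda^{-1/2}P_k\xi$ in the finite dimensional range of $P_k$. By Skorokhod's representation we may assume that the convergence is almost sure.

With probability tending to one, all slopes of $G$ lie in $[1/2,2]$. On this event $\gamma_G$ belongs to a fixed class $\mathcal F$ as in Lemma 3.3. Kernels commute with mixtures, so $\mathcal M_{n,m,k}$ is asymptotically equivalent to observing $2\sqrt{n\gamma_G}+\dot W$ with $G$ unobserved.

The gradients of the members of $\Gamma^s$ are equicontinuous. Hence, almost surely and uniformly in $x$ and $\gamma$,
$$
2\sqrt n\,(\sqrt{\gamma_G}-\sqrt\gamma)-(A_\gamma+D_\gamma)h^{(n)}\to0 .
$$
By (A.2),
$$
\Delta(\mathcal M_{n,m,k},\mathcal G_n(S'))\to0. \tag{A.3}
$$

**II. Local comparison of $\mathcal G_n(S')$ and $\mathcal G_n(S^{(k)})$.** Fix $\gamma_0\in\Gamma^s$ and let $\|\gamma-\gamma_0\|_\infty\le\varepsilon_n$, with $\varepsilon_n$ as in A.3. By compactness, $\|\gamma-\gamma_0\|_{C^1}\to0$ uniformly. By (A.2) we may therefore evaluate all operators at $\gamma_0$, and we drop their subscripts.

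We also subtract $2\sqrt{n\gamma_0}$ from the observation and replace the remaining drift by
$$
g=\sqrt n\,(\gamma-\gamma_0)/\sqrt{\gamma_0}\in\mathcal T_{\gamma_0}.
$$
This costs $O(\sqrt n\,\varepsilon_n^2)\to0$. It remains to compare
$$
Y'=g+(A+D)h+\dot W,\quad h=\Lambda^{-1/2}P_k\xi,\qquad\text{and}\qquad Y''=g+S^{(k)}\xi+\dot W .
$$
We show that these two experiments are exactly equivalent.

For $h\in H$ put $v_j(u)=\int_0^uh_j$, so that $v_j(0)=v_j(1)=0$. Then
$$
\sqrt{\gamma_0}\,(A+D)h=\sum_j\partial_j\big(v_j(x_j)\gamma_0\big).
$$
Integrate out all variables except $x_i$. The terms with $j\ne i$ vanish. The term with $j=i$ gives $h_i(x_i)$, because $\gamma_0$ has uniform marginals. Thus $A^*(A+D)=I$ and $(A+D)h\perp\sqrt{\gamma_0}$, which yields
$$
A+D=\Pi D+A\Sigma^{-1}. \tag{A.4}
$$

Consequently
$$
Z=(I-\Pi)Y'=A\Sigma^{-1}h+(I-\Pi)\dot W
$$
has a law that is free of $g$. Put $\hat h=E[h\mid Z]$. Since $(A\Sigma^{-1})^*(A\Sigma^{-1})=\Sigma^{-1}$, Gaussian conditioning shows that $h-\hat h$ is independent of $Z$, with covariance $(\Lambda+P_k\Sigma^{-1}P_k)^{-1}P_k$. Also $\Pi\dot W$ is independent of $(h,Z)$. Hence
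$$
\Pi Y'-\Pi D\hat h=g+\Pi D(h-\hat h)+\Pi\dot W
$$
is independent of $Z$ and has the law of $\Pi Y''$. Together with $Z$ it determines $Y'$.

On the other side, $(I-\Pi)Y''=(I-\Pi)\dot W$ is independent of $\Pi Y''$ and has a law that is free of $g$. Both experiments are therefore equivalent to observing $\Pi Y''$.

**III. Global comparison.** Let $Y$ be the observation in $\mathcal G_n(S)$, let $\dot W^*$ be an independent white noise, and let $0<\eta<1$. Observing $Y$ is equivalent to observing the pair
$$
\begin{aligned}
\sqrt\eta\,Y+\sqrt{1-\eta}\,\dot W^*&=2\sqrt{\eta n\gamma}+\sqrt\eta\,S_\gamma\xi+\dot W_1,\\
\sqrt{1-\eta}\,Y-\sqrt\eta\,\dot W^*&=2\sqrt{(1-\eta)n\gamma}+\sqrt{1-\eta}\,S_\gamma\xi+\dot W_2,
\end{aligned}
$$
where $\dot W_1$ and $\dot W_2$ are independent white noises. By (A.2),
$$
\Delta\big(\mathcal G_n(S),\ \mathcal W_{\eta n}\otimes\mathcal G_{(1-\eta)n}(S)\big)\le2\sqrt\eta\,\sup_\gamma\|S_\gamma\|_{HS}.
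$$
Use this for both $S'$ and $S^{(k)}$. By step II, with $(1-\eta)n$ in place of $n$, and by (L), the two product experiments are asymptotically equivalent. Letting $\eta\to0$ gives
$$
\Delta(\mathcal G_n(S'),\mathcal G_n(S^{(k)}))\to0. \tag{A.5}
$$

**IV. Removing the grid.** Let $k\to\infty$ and $\gamma_k\to\gamma$ in $C^1$. The operators $\Lambda+P_k\Sigma_{\gamma_k}^{-1}P_k$ are uniformly bounded above and below, and converge strongly to $\Lambda+\Sigma_\gamma^{-1}$. Hence the self-adjoint operators $(\Lambda+P_k\Sigma_{\gamma_k}^{-1}P_k)^{-1/2}P_k$ converge strongly to $V_{\gamma,\lambda}^{1/2}$.

Multiplying on the right by the Hilbert–Schmidt operator $D_\gamma^*$ turns this into convergence in Hilbert–Schmidt norm. Taking adjoints and using the compactness of $\Gamma^s$, we obtain
$$
\sup_{\gamma\in\Gamma^s}\|S_\gamma^{(k)}-S_{\gamma,\lambda}\|_{HS}\to0. \tag{A.6}
$$

**V. Arbitrary $m$.** By a subsequence argument it suffices to treat sequences $m^*$ with $m^*/n\to\lambda^*\in[0,\infty]^d$. Choose $k$, $\lambda$ and $m$ as above. Lemmas 3.1 and 3.2, together with (A.2), (A.3) and (A.5), give
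$$
\begin{aligned}
\limsup_n\Delta(\mathcal R_{n,m^*},\mathcal G_{n,m^*/n})\le{}& C\sum_j\Big|\frac1{1+\lambda_j^*}-\frac1{1+\lambda_j}\Big|^{1/2}+\frac C{\sqrt k}\\
&+\sup_\gamma\|S_\gamma^{(k)}-S_{\gamma,\lambda}\|_{HS}+\sup_\gamma\|S_{\gamma,\lambda}-S_{\gamma,\lambda^*}\|_{HS}.
\end{aligned}
$$
Let first $k\to\infty$, using (A.6), and then $\lambda\to\lambda^*$. □

### A.5 Proof of Theorem 3.5

We use a sign guessing problem, in the spirit of Brown and Zhang (1998). Let $\psi$ be a product of $d$ smooth mean zero functions with compact support in $(0,1)$, with $\int\psi^2=1$. For a large constant $a$, divide $[0,1]^d$ into $M=b^d$ cubes $Q$ of side $1/b$, where $b=\lceil(an)^{1/d}\rceil$. Let $\psi_Q$ be $\psi$ rescaled to $Q$, without normalization. Put
$$
\gamma_\theta=1+\epsilon\sum_Q\theta_Q\psi_Q,\qquad\epsilon=\tau M^{-1/2},\qquad\theta\in\{-1,1\}^M .
$$
Since $s\le d/2$, these densities belong to $\Gamma^s$ for a small $\tau>0$ that does not depend on $a$. Since $d\ge2$, their gradients are uniformly bounded. Give $\theta$ the uniform prior, and call a guess $\hat\theta\in\{-1,1\}^M$ successful if
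$$
T=M^{-1/2}\sum_Q\theta_Q\hat\theta_Q>0 .
$$

**I.** In $\mathcal R_{n,\infty}$ the likelihood factorizes over the cubes, so the signs are independent under the posterior. Their posterior means are at most $C\epsilon N_Q$ in absolute value, where $N_Q$ is the number of observations in $Q$. For any rule, $T$ thus has posterior mean at most $C\epsilon n/\sqrt M\le C\tau/a$ and posterior variance $1-o(1)$.

By the Berry–Esseen theorem the success probability is at most $\Phi(C\tau/a)+o(1)$, where $\Phi$ is the standard normal distribution function. The same bound holds in the less informative experiments $\mathcal R_{n,m}$.

**II.** The functions $e_Q=\sqrt M\,\psi_Q$ are orthonormal. Let $P$ be the projection onto their span. We claim that $E\|P\zeta\|^2\to0$, uniformly in $\theta$ and $\lambda$. Since $V$ is bounded, it suffices to control
$$
\|P\Pi D\|_{HS}\le\|PD\|_{HS}+\|P(I-\Pi)\|\,\|D\|_{HS}.
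$$
Every $e_Q$ is orthogonal to all sums $w$ of univariate functions. So $P(\sqrt\gamma\,w)=P((\sqrt\gamma-1)w)$, and the second term is $O(\epsilon)$.

For the first term we have, with a Brownian bridge $\mathbb B$,
$$
\|PD\|_{HS}^2=\sum_{Q,j}E\Big(\int e_Q\,\gamma^{-1/2}\,\partial_j\gamma\ \mathbb B(x_j)\,dx\Big)^2 .
$$
The function $e_Q\gamma^{-1/2}\partial_j\gamma$ is the $j$th partial derivative of a function of $\psi_Q$, and hence has integral zero. We may therefore subtract from $\mathbb B(x_j)$ its value at a corner of $Q$. By the Cauchy–Schwarz inequality each term is then at most $C/(Mb)$. This proves the claim.

By (A.2) we may thus omit $\zeta$ from the statistics $y_Q=\int e_Q\,dY$. Given $\theta$, they are then independent and normal, with variance one and means $\theta_Q\tau(aM)^{-1/2}(1+o(1))$. By the central limit theorem, the rule $\hat\theta_Q=\operatorname{sign}y_Q$ has success probability tending to $\Phi(\tau\sqrt{2/(\pi a)})$. For large $a$ this exceeds $\Phi(C\tau/a)$. □

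### A.6 Proof of Theorem 4.1

By Theorem 3.4 and the continuity of $S_{\gamma,\lambda}$, it suffices to compare $\mathcal G_{n,\lambda}$ with $\mathcal W_n$. The identity kernel gives the upper bound $\sup_\gamma\vartheta(\gamma,\lambda)$. By (A.2), $\vartheta$ is continuous in $\gamma$, so the supremum is attained. It is less than one because the law of $\zeta+\dot W$ is absolutely continuous with respect to that of $\dot W$.

For the lower bound we use the classical comparison of normal shift experiments [see Torgersen (1991)]. Fix $\gamma_0$ with $\|\gamma_0-1\|_{C^s}<L$ and $\min\gamma_0>\kappa$. Shrinking towards $1$ shows that such densities are dense in $\Gamma^s$. Put $K=S_{\gamma_0,\lambda}S_{\gamma_0,\lambda}^*$.

Let $F\subset\mathcal T_{\gamma_0}$ be the span of finitely many functions $\varphi_\ell/\sqrt{\gamma_0}$, $\ell\in\mathcal I$, and let $P_F$ be the projection onto $F$. For $g\in F$ with $\|g\|\le R$, the densities $\gamma_0+n^{-1/2}\sqrt{\gamma_0}\,g$ eventually lie in $\Gamma^s$. By (A.2), the corresponding subexperiments converge in $\Delta$ to those of observing $g+S_{\gamma_0,\lambda}\xi+\dot W$ and $g+\dot W$. By sufficiency these reduce to $N(g,C_F)$ and $N(g,I)$ on $F$, where
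$$
C_F^{-1}=P_F(I+K)^{-1}\big|_F\le I .
$$

Let $B$ be the set where the density of $N(0,I)$ is at least that of $N(0,C_F)$. It is convex and symmetric. In the second experiment, $\hat g-g\in B$ can be achieved with probability $N(0,I)(B)$ for all $g$. In the first, the largest probability that can be guaranteed on $\|g\|\le R$ tends to $N(0,C_F)(B)$ as $R\to\infty$. This follows from Anderson's lemma, applied with centred normal priors of growing variance. Hence
$$
\liminf_n\Delta(\mathcal G_{n,\lambda},\mathcal W_n)\ge\mathrm{TV}\big(N(0,C_F),N(0,I)\big).
$$

Let $F$ increase to a dense subspace of $\mathcal T_{\gamma_0}$. Then $I-C_F^{-1}=P_FK(I+K)^{-1}P_F$ converges to $K(I+K)^{-1}$ in trace norm. The eigenvalues of $C_F-I$ therefore converge to $(\sigma_i)$ in $\ell^1$. By (A.2) the right side tends to $\vartheta(\gamma_0,\lambda)$, which proves the formula for the limit.

Finally, $\vartheta(\gamma,\lambda)=0$ is equivalent to $S_{\gamma,\lambda}=0$. By (2.1), this means that $\Pi_\gamma D_\gamma$ vanishes on every component $j$ with $\lambda_j<\infty$. That clearly holds if $\partial_j\gamma\equiv0$ for these $j$.

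Conversely, suppose that $\Pi_\gamma D_\gamma$ vanishes on component $j$. Write $w(u,v)=\partial_j\log\gamma$, where $u=x_j$ and $v$ collects the other variables. Then $u(1-u)w(u,v)$ is a sum of univariate functions. So $u(1-u)[w(u,v)-w(u,v')]$ does not depend on $u$, and letting $u\to0$ shows that it is zero. Thus $\partial_j\gamma=w(u)\gamma$, and integrating over $v$ gives $w=0$.

The limit is positive when some $\lambda_j$ is finite, because $\Gamma^s$ contains $1+\tau\prod_j\cos(\pi x_j)$ for small $\tau$. □

### A.7 Proof of Theorem 4.2

Sufficiency is Lemma 3.1 with $m'=\infty$. For necessity we pass to a subsequence and relabel the components, so that
$$
M=n+m_1\le C_0\,n^{\max(1,1/s)} .
$$

If $s\ge1$, then $\Gamma^s$ contains a class $\Gamma^{s+d}$ with a smaller value of $L$. Along a further subsequence on which $m/n$ converges, Theorem 4.1 bounds the distance away from zero.

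Now let $s<1$. For a large multiple $\ell$ of $4$, put $p(u)=\sin(2\pi\ell u)1_{[1/4,1/2]}(u)$ and
$$
\gamma_\theta(x)=1+\epsilon\,p(x_1-\theta)\cos(\pi x_2),\qquad\epsilon=\tau\ell^{-s},\qquad0\le\theta\le1/\ell .
$$
For small $\tau$ these densities belong to $\Gamma^s$.

Let $\chi_\theta$ be the increasing bijection of $[0,1]$ that equals $u+\theta$ on $[1/4,1/2]$ and is linear on the two remaining intervals. Apply $\chi_\theta^{-1}$ to all observations of the first component, which leaves the ranks unchanged. The complete observations then have density $\gamma_0(x)\chi_\theta'(x_1)$, and the additional ones have density $\chi_\theta'$. Since $|\chi_\theta'-1|\le4/\ell$, the laws in $\mathcal R_{n,m}$ satisfy
$$
\mathrm{TV}(P_\theta,P_0)\le C\sqrt M/\ell. \tag{A.7}
$$

With known marginals we can compute
$$
\hat a=\frac1n\sum_{i=1}^n e^{2\pi\mathrm i\ell U_{i1}}\cos(\pi U_{i2}).
$$
This statistic has mean $\mathrm i\epsilon e^{2\pi\mathrm i\ell\theta}/16$ and variance at most $1/n$.

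Choose $\ell\sim an^{1/(2s)}$ with a large constant $a$, and consider $\theta=0$ and $\theta=1/(2\ell)$. Then $\sqrt n\,\epsilon\to\tau a^{-s}$. By the central limit theorem for $\operatorname{Im}\hat a$, the two laws in $\mathcal R_{n,\infty}$ are at distance at least $ca^{-s}-o(1)$. By (A.7), their distance in $\mathcal R_{n,m}$ is at most $C\sqrt{C_0}/a+o(1)$. The Le Cam distance is at least half the difference, which is positive for large $a$ because $s<1$.

If $M=o(n^{1/s})$, choose $\ell$ with $M=o(\ell^2)$ and $\ell^2=o(n^{1/s})$. Then $n\epsilon^2\to\infty$, while the bound (A.7) tends to zero. For fixed $J$, the statistic $\hat a$ identifies $\theta\in\{b/(J\ell):0\le b<J\}$ with probability tending to one. In $\mathcal R_{n,m}$ the average success probability is at most $1/J+o(1)$. As $J$ is arbitrary, the distance tends to one. □

### A.8 Proofs of Corollaries 5.1 and 5.2

On the parameter set of Corollary 5.1, compactness gives $\gamma\to1$ in $C^1$ uniformly, so that $\|S_{\gamma,\lambda}\|_{HS}\to0$. Moreover,
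$$
\big\|2\sqrt n\,(\sqrt\gamma-1)-\sqrt n\,(\gamma-1)\big\|\le\sqrt n\,\eta_n^2\to0 .
$$
By Theorem 3.4 and (A.2), the experiment is asymptotically equivalent to observing $\sqrt n\,(\gamma-1)+\dot W$. The cosine coefficients of this observation outside $\mathcal I$ are independent pure noise. This proves Corollary 5.1.

For Corollary 5.2, Theorem 3.4 allows us to replace $\mathcal R_{n,m}$ by $\mathcal G_{n,m/n}$. Fix a rule and $\gamma$. Let $e(z)$ be the failure probability when the rule is applied to $2\sqrt{n\gamma}+z+\dot W$. The Cauchy–Schwarz inequality gives
$$
e^{-\|z\|^2}e(0)^2\le e(z)\le e^{\|z\|^2/2}e(0)^{1/2}.
$$
Since $E\|\zeta\|^2\le C$ uniformly in $\gamma$ and $\lambda$, we have for every $R>0$
$$
(1-C/R^2)\,e^{-R^2}e(0)^2\le E\,e(\zeta)\le C/R^2+e^{R^2/2}e(0)^{1/2}.
$$
Thus the maximal failure probability tends to zero in one experiment if and only if it does in the other. □

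## B References

B. K. Alpert (1993). *A class of bases in $L^2$ for the sparse representation of integral operators.* SIAM J. Math. Anal. 24, 246–262.

F. Autin, E. Le Pennec and K. Tribouley (2010). *Thresholding methods to estimate copula density.* J. Mult. Anal. 101, 200–222.

T. B. Berrett (2024). *Efficient estimation with incomplete data via generalised ANOVA decompositions.* arXiv:2409.05729.

P. K. Bhattacharya (1974). *Convergence of sample paths of normalized sums of induced order statistics.* Ann. Statist. 2, 1034–1039.

P. J. Bickel, C. A. J. Klaassen, Y. Ritov and J. A. Wellner (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.

P. J. Bickel and Y. Ritov (1997). *Local asymptotic normality of ranks and covariates in transformation models.* In: Festschrift for Lucien Le Cam, Springer, 43–54.

S. G. Bobkov (2013). *Entropic approach to E. Rio's central limit theorem for $W_2$ transport distance.* Statist. Probab. Lett. 83, 1644–1648.

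S. G. Bobkov, G. P. Chistyakov and F. Götze (2013). *Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem.* Ann. Probab. 41, 2479–2512.

L. D. Brown, A. V. Carter, M. G. Low and C.-H. Zhang (2004). *Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift.* Ann. Statist. 32, 2074–2097.

L. D. Brown and C.-H. Zhang (1998). *Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2.* Ann. Statist. 26, 279–287.

X. Chen, Y. Fan and V. Tsyrennikov (2006). *Efficient estimation of semiparametric multivariate copula models.* J. Am. Stat. Assoc. 101, 1228–1240.

R. L. Eubank and J. D. Hart (1992). *Testing goodness-of-fit in regression via order selection criteria.* Ann. Statist. 20, 1412–1425.

J.-D. Fermanian, D. Radulović and M. Wegkamp (2004). *Weak convergence of empirical copula processes.* Bernoulli 10, 847–860.

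C. Genest, E. Masiello and K. Tribouley (2009). *Estimating copula densities through wavelets.* Insurance Math. Econom. 44, 170–181.

P. Hall and N. Neumeyer (2006). *Estimating a bivariate density when there are extra data on one or both components.* Biometrika 93, 439–450.

P. D. Hoff, X. Niu and J. A. Wellner (2014). *Information bounds for Gaussian copulas.* Bernoulli 20, 604–622.

S. Kiwitt and N. Neumeyer (2008). *Nonparametric copula density estimation: testing for independence and other applications.* Preprint 2008-02, Universität Hamburg.

J. Komlós, P. Major and G. Tusnády (1975). *An approximation of partial sums of independent RV's, and the sample DF. I.* Z. Wahrsch. Verw. Gebiete 32, 111–131.

L. Le Cam and G. L. Yang (2000). *Asymptotics in Statistics: Some Basic Concepts.* Second edition, Springer.

M. Nussbaum (1996). *Asymptotic equivalence of density estimation and Gaussian white noise.* Ann. Statist. 24, 2399–2430.

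K. Ray and J. Schmidt-Hieber (2018). *The Le Cam distance between density estimation, Poisson processes and Gaussian white noise.* Math. Stat. Learn. 1, 101–170.

M. Reiß (2008). *Asymptotic equivalence for nonparametric regression with multivariate and random design.* Ann. Statist. 36, 1957–1982.

J. Segers (2015). *Hybrid copula estimators.* J. Statist. Plann. Inference 160, 23–34.

J. Segers, R. van den Akker and B. J. M. Werker (2014). *Semiparametric Gaussian copula models: geometry and efficient rank-based estimation.* Ann. Statist. 42, 1911–1940.

E. M. Stein and S. Wainger (2001). *Oscillatory integrals related to Carleson's theorem.* Math. Res. Lett. 8, 789–800.

M. Talagrand (1996). *Transportation cost for Gaussian and other product measures.* Geom. Funct. Anal. 6, 587–600.

E. Torgersen (1991). *Comparison of Statistical Experiments.* Cambridge University Press.
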